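# Nearest Neighbor Classification with Fruit-Flies on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlyNN classifier of Ram and Sinha (2022) stores each class in a Bloom filter modeled on fruit-fly olfaction. Its known agreement with the $k$-nearest neighbor classifier ($k$NNC) requires a class margin and a permutation invariant test distribution, and removing these assumptions was left open. We prove an agreement theorem that needs neither. It uses a deterministic condition on the distances to the test point, and covers exact winner-take-all, any number of classes and any decay rate. For separated classes, we show that the filter size needed on $n$ points is $(n/k)^{\kappa+o(1)}$ up to a logarithmic factor, with an explicit $\kappa$. For odd $k\ge3$, we show that no hash makes FlyNN agree with $k$NNC on every training set. We overcome this obstruction in two ways: (i) after a fixed input encoding, FlyNN is consistent for every distribution, and (ii) a new inference rule on the trained filters recovers the $k$NNC vote for all $k$ at once, to any prescribed precision in similarity.

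## 1 Introduction

The fruit-fly represents an odor by the few most excited cells in a large, sparsely connected layer. This mechanism has been formalized as a locality sensitive hash, FlyHash (Dasgupta, Stevens and Navlakha 2017), and as a novelty detector, the Fly Bloom Filter (Dasgupta et al. 2018). Keeping one filter per class gives the FlyNN classifier (Sinha and Ram 2020; Ram and Sinha 2022). Filters trained by different parties merge exactly in one round, which makes FlyNN a candidate for nearest neighbor classification in federated learning.

The justification for this use is Theorem 3 of Ram and Sinha (2022). Suppose that the hash has $m$ cells, each with $s$ inputs, and that $\rho$ of them fire. Their theorem says that FlyNN matches $k$NNC with probability $1-O(\rho n/m)-e^{-\Omega(\rho)}$ under two hypotheses. The test point must come from a permutation invariant distribution. Its $\lceil (k+1)/2\rceil$-th neighbor must lie within $\ell_\infty$ distance $\min\{\eta/2,O(1/s)\}$, where $\eta$ is the distance between the classes. The proof treats two classes and binary filters, and replaces winner-take-all by an idealized threshold. The authors leave the removal of the margin and of permutation invariance to future work.

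We take up this problem, with the following contributions:

- We prove agreement for a fixed training set and test point, with no distributional assumption and an exponentially small failure probability (Theorem 1).
- We determine the optimal exponent of the filter size for separated classes, and show that a suitable decay rate replaces $n$ by $n/k$ (Corollary 2 and Theorem 3).
- We show that some condition on the labels is unavoidable for odd $k\ge3$ (Theorem 4), although FlyNN can be made consistent for every distribution (Theorem 5).
- We give an inference rule that needs no condition on the labels and leaves the training algorithm unchanged (Theorem 6).

We analyze FlyNN in §2 and present the new inference rule in §3. Related work is in §4, limitations are in §5, and proofs are in the appendices.

## 2 The FlyNN Classifier

We write $[n]=\{1,\dots,n\}$, and $z[i]$ for the $i$-th entry of $z$. The training set is a multiset $S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times[L]$, and $x$ is the test point. For $k\le n$, $k$NNC returns the most frequent label among the $k$ training points nearest to $x$. Throughout, $r=\lceil (k+1)/2\rceil$.

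### 2.1 FlyNN Algorithm: Training and Inference

Let $Q$ be the uniform distribution on vectors in $\{0,1\}^d$ with $s$ ones. The matrix $\mathsf M$ has independent rows $\theta_1,\dots,\theta_m\sim Q$. The FlyHash $H(z)\subset[m]$ consists of the indices of the $\rho$ largest entries of $\mathsf Mz$, with ties broken by index. We write $f=\rho/m$.

**FlyNN training.** For a decay rate $\gamma\in[0,1)$, the filter of class $l$ is
$$w_l[j]=\gamma^{c_l[j]},\qquad c_l[j]=|\{i:y_i=l,\ j\in H(x_i)\}|,$$
where $0^0=1$.

**FlyNN inference.** The prediction is the label that minimizes $\sum_{j\in H(x)}w_l[j]$, with ties going to the smallest label. Equivalently, it maximizes
$$F_l=\sum_{j\in H(x)}\phi(c_l[j]),\qquad \phi(c)=\frac{1-\gamma^c}{1-\gamma}.$$

**Distances.** The hash of $z$ is unchanged by positive scaling and by adding a constant to all entries. We therefore take nonconstant inputs and *standardize* them, so that their entries have mean $0$ and mean square $1$. Put
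$$\langle z,z'\rangle=\frac{z^\top z'}{d},\qquad \Delta(z,z')=\frac{1-\langle z,z'\rangle}{1+\langle z,z'\rangle}\in[0,\infty].$$
Unless stated otherwise, neighbors are ranked by $\Delta$. This is the same as ranking standardized points by Euclidean distance. We let $B\ge 1$ bound the $\ell_\infty$ norms of the standardized training and test points. One can always take $B\le\sqrt d$.

### 2.2 Analysis of FlyNN

In our main theorem the only randomness is $\mathsf M$.

**Theorem 1 (Agreement with $k$NNC).** *For every $b>0$ and $\xi\in(0,1)$ there is a constant $C=C(b,\xi)$ with the following property. Let $f\le1/C$, $CB^2\ln(1/f)\le s\le d/2$ and $\gamma\in[0,1)$. Suppose that, for some label $y$ and some $a\in[0,b]$, at least $r$ points of class $y$ satisfy $\Delta(x,x_i)\le a$, and*
$$\sum_{i:\,y_i\ne y}f^{\min\{\Delta(x,x_i),\,b\}}\le\phi(r)\,f^{a+\xi}.\tag{1}$$
*Then $k$NNC predicts $y$, and FlyNN predicts $y$ with probability at least*
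$$1-6n\exp\left(-(1-\gamma^r)\,\rho f^{a+\xi}\right).$$

**Remark 1.** The radius $a$ need not shrink as $s$ grows. Condition (1) also allows the margin to be zero. When $\phi(r)f^{a+\xi}$ is large, that many points from other classes can lie anywhere, even nearer to $x$ than all of class $y$.

**Remark 2.** Repeating all coordinates equally often increases $d$ and preserves $B$ and $\Delta$. The condition on $s$ can therefore be met for every data set. Some step of this kind is necessary. For fixed $d$, the hash sees only the ordering of the subset sums of $z$, so some distinct standardized points are indistinguishable under all hyper-parameters.

**Remark 3.** Permutation invariance is a severe restriction. In the threshold model of Ram and Sinha (2022), let $q(x,x_i)$ be the probability that a cell fires for $x_i$ given that it fires for $x$. As their proof shows, the closeness hypothesis gives $q(x,x_i)\ge1/2$ for $r$ points, while invariance gives $\mathbb E_x\, q(x,x_i)=f$ for every $i$. By Markov's inequality, a test point independent of $S$ meets the closeness hypothesis with probability at most $2\rho n/(rm)$. This is already within the failure probability of their theorem.

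We next specialize Theorem 1 to a condition that involves only two radii.

**Definition 1.** For $0\le a<b<\infty$, the pair $(S,x)$ is *$(a,b)$-separated* if $r$ points of one class have $\Delta(x,x_i)\le a$ and all points of other classes have $\Delta(x,x_i)\ge b$. We set
$$\kappa=\frac{1+a}{b-a}.$$

**Corollary 2 (Filter size).** *Fix $0\le a<b$ and $\epsilon>0$, and let $\gamma=1-1/r$. For every $\delta\in(0,1)$ there are $\rho$,*
$$m=O\big((n/k)^{\kappa+\epsilon}\ln(2n/\delta)\big)\quad\text{and}\quad s=O\big(B^2\ln(2n/k)\big)$$
*such that, if $d\ge2s$, FlyNN agrees with $k$NNC with probability at least $1-\delta$ on each $(a,b)$-separated pair.*

**Remark 4.** For $k=1$, the corollary applies whenever one class is strictly nearer to $x$ than its competitors. The regime studied earlier has near-duplicate neighbors and uncorrelated competitors. It corresponds to $a=0$, $b=1$ and $\kappa=1$, where the earlier bound asks for $m$ of order $(n/\delta)\ln(1/\delta)$.

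No choice of hyper-parameters lowers the exponent.

**Theorem 3 (Optimality of $\kappa$).** *Fix $0\le a<b<1$ and $\epsilon>0$. Take any sequence of parameters $(n,k,m,\rho,\gamma)$ with $n/k\to\infty$, $\rho\le m/2$ and $m\le(n/k)^{\kappa-\epsilon}$. For all $d$ large enough in terms of these parameters, and all $1\le s<d$, there is an $(a,b)$-separated pair on which FlyNN disagrees with $k$NNC with probability $1-o(1)$. It has two classes, at most $n$ points, and $B\le3\sqrt{\ln d}$.*

### 2.3 FlyNN with Arbitrary Labels

Remark 4 shows that for $k=1$ it is enough to exclude distance ties. For larger odd $k$ this is false, and changing the hash does not help.

**Theorem 4 (An obstruction).** *Let $k\ge3$ be odd, and let $z_1,z_2,z_3$ lie at strictly increasing distances from $x$, in any metric. There are three training sets supported on these points with the following property. For any random map $H$ from points to subsets of $[m]$ and any $\gamma\in[0,1)$, both chosen independently of the training set, FlyNN disagrees with $k$NNC with probability at least $1/3$ on one of the three.*

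The obstruction disappears for large random samples. Let $(X,Y)$ have any distribution on $\mathbb R^d\times[L]$, with $d$ fixed and $X$ not necessarily standardized. Write $\pi_l(x)=\Pr(Y=l\mid X=x)$, and let $S$ consist of $n$ independent copies of $(X,Y)$.

**Theorem 5 (Every distribution).** *Encode each input $z$ as $(z,1,0)$, with every coordinate repeated $s^3$ times. Suppose that, as $n\to\infty$, we have $f\to0$ and*
$$\epsilon_n:=m^{-1/2}+s^{-1/2}+n^{-1/2}+n(1-\gamma)=o(f^2).$$
*Then the prediction of FlyNN at $X$ maximizes $\pi_l(X)$ with probability tending to $1$. In particular, its error converges to the Bayes error.*

**Remark 5.** One valid choice is $s\to\infty$ arbitrarily slowly with $s\le n$, together with $m=s^4$, $\rho=\lceil ms^{-1/5}\rceil$ and $\gamma=1-n^{-2}$.

**Remark 6.** If $k\to\infty$ and $k/n\to0$, then $k$NNC with random tie-breaking is consistent in every norm on $\mathbb R^d$ (Stone 1977; Cérou and Guyader 2006). So if the Bayes label is almost surely unique, the two classifiers agree with probability tending to $1$. This includes the $\ell_\infty$ classifier of Ram and Sinha (2022), with no margin, invariance or smoothness assumption.

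## 3 Federated $k$NNC via the FlyNN Counts

The counts $c_l[j]$ add across parties. Non-private federated training therefore gives every party the filters of the pooled data (Ram and Sinha 2022, Theorem 4). When $\gamma>0$, the counts can be read back from the filters. We show that they contain the $k$NNC vote, even though the standard inference rule cannot always extract it.

The training points that fire a cell strongly excited by $x$ form an approximate ball around $x$. Stronger excitation gives a larger ball. Algorithm 1 reads one cell at each of several excitation levels, and stops when the ball holds $k$ points. Put
$$t=\sqrt{2\ln(1/f)},\qquad \sigma^2=s(1-s/d).$$

> **Algorithm 1: Inference from counts.** The inputs are $x$, $k$, $\epsilon$, $\mathsf M$ and the filters.
>
> 1. Set $I=\lceil1/(2\epsilon)\rceil+2$, $\chi_0=0\in\mathbb Z^L$, and $u_i=1-(i-1)\epsilon$ for $0\le i\le I$.
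> 2. For each $i\in[I]$, draw $J_i\in[m]$ with $\Pr(J_i=j)\propto\exp\big(t\,\theta_j^\top x/(\sigma u_i)\big)$. Set $\chi_i=(\log_\gamma w_l[J_i])_{l\in[L]}$.
> 3. Find the first $i$ with $\|\chi_i\|_1\ge k$. Choose an integer vector $\chi$ with $\chi_{i-1}\le\chi\le\chi_i$ and $\|\chi\|_1=k$. Report failure if this is impossible.
> 4. Return a label that maximizes $\chi[l]$.

We state the guarantee for correlations at least $1/2$, which can always be arranged. Append the same $4d$ entries $1,-1,\dots,1,-1$ to every standardized point. This preserves standardization, $B$ and the order of neighbors, and it changes each correlation $\alpha$ to $(4+\alpha)/5$.

**Theorem 6 (All $k$, arbitrary labels).** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/8]$, $\delta,\gamma\in(0,1)$ and $D=\lceil(n/(\epsilon\delta))^{C/\epsilon^2}\rceil$. Take*
$$m=D^{35},\qquad \rho=D^{34},\qquad CB^2\epsilon^{-4}\ln D\le s\le d/2.$$
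*Fix any $S$ and $x$ with $\langle x,x_p\rangle\ge1/2$ for all $p\in[n]$. With probability at least $1-\delta$, simultaneously for all $k\in[n]$, the vector $\chi$ is the label histogram of a set $T\subseteq[n]$ of size $k$ such that*
$$\langle x,x_p\rangle>\langle x,x_{p'}\rangle-2\epsilon\qquad\text{for all }p\in T,\ p'\notin T.$$
*In particular, $\chi$ is exactly the $k$NNC vote whenever the $k$-th and $(k+1)$-th largest correlations differ by at least $2\epsilon$.*

**Remark 7.** Algorithm 1 needs no communication, and each party may choose $k$ after training. The guarantee does not depend on how the data are divided among the parties.

## 4 Related work

The closest results are those of Ram and Sinha (2022) and Sinha and Ram (2020), which build on Dasgupta et al. (2018). Sinha and Ram (2020) prove agreement with $1$NNC for permutation invariant test points and for binary vectors of fixed weight. Both cases require a neighbor at distance $O(1/s)$. They suggest that general inputs will need smoothness and Tsybakov conditions. We follow these works in comparing a lower bound for the correct class with a sum of collision probabilities for the other classes.

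Expand-and-sparsify representations with dense real-valued rows have guarantees for approximation (Dasgupta and Tosh 2020), classification (Sinha 2024) and density estimation (Sinha and Tosh 2026). In particular, Sinha (2024) proves consistency and minimax rates for a label-averaging classifier on the sphere. Theorem 5 concerns sparse binary rows and the Bloom filter rule. Its proof views hashed counts as kernel sums, as in Coleman and Shrivastava (2020), and then uses the classical differentiation argument for kernel rules (Devroye 1981).

For Gaussian rows with a fixed threshold, the collision probability $f^{1+\Delta+o(1)}$ is known from locality sensitive filtering (Becker et al. 2016; Andoni et al. 2017; Christiani 2017). The exponent $\kappa$ is the one that this calculation predicts. We establish it for sparse binary rows with exact winner-take-all and decay, and prove a matching lower bound for the classifier. Our tail estimates use Cramér's change of measure and the representation of a sample without replacement by conditioned Bernoulli variables (Erdős and Rényi 1959).

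Tables of size $n^{O(1/\epsilon^2)}$ for approximate neighbor search go back to Kushilevitz, Ostrovsky and Rabani (2000). Pham (2021) estimates correlations from a query's extreme Gaussian projections, and Aumüller, Boninsegna and Silvestri (2024) use Gaussian filters for range counting. Algorithm 1 draws on these ideas to read all radii from a single trained FlyNN.

## 5 Limitations & Future Work

Our finite-sample guarantees concern Euclidean neighbors of standardized points. For $\ell_\infty$ neighbors we obtain only asymptotic agreement, without a rate. Inputs of low dimension, or with a few dominant entries, may need their coordinates repeated. Theorem 3 assumes $b<1$ and uses high-dimensional instances, so smaller filters may suffice in low dimension. The filter size in Theorem 6 is polynomial for fixed $\epsilon$ but impractical, and we do not know its best exponent. We report no experiments and do not analyze differentially private training.

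## References

- Andoni, A.; Laarhoven, T.; Razenshteyn, I.; Waingarten, E. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.
- Aumüller, M.; Boninsegna, F.; Silvestri, F. 2024. Differentially private high-dimensional approximate range counting, revisited. arXiv preprint.
- Becker, A.; Ducas, L.; Gama, N.; Laarhoven, T. 2016. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*.
- Bentkus, V. 2003. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.
- Cérou, F.; Guyader, A. 2006. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10.
- Christiani, T. 2017. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*.
- Coleman, B.; Shrivastava, A. 2020. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. *WWW*.
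- Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.
- Dasgupta, S.; Sheehan, T. C.; Stevens, C. F.; Navlakha, S. 2018. A neural data structure for novelty detection. *PNAS* 115.
- Dasgupta, S.; Stevens, C. F.; Navlakha, S. 2017. A neural algorithm for a fundamental computing problem. *Science* 358.
- Dasgupta, S.; Tosh, C. 2020. Expressivity of expand-and-sparsify representations. arXiv:2006.03741.
- Devroye, L. 1981. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9.
- Erdős, P.; Rényi, A. 1959. On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4.
- Kushilevitz, E.; Ostrovsky, R.; Rabani, Y. 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30.
- Pham, N. 2021. Simple yet efficient algorithms for maximum inner product search via extreme order statistics. *KDD*.
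- Ram, P.; Sinha, K. 2022. Federated nearest neighbor classification with a colony of fruit-flies. *AAAI*. Numbering follows arXiv:2112.07157.
- Sinha, K. 2024. Non-parametric classification via expand-and-sparsify representation. *NeurIPS*.
- Sinha, K.; Ram, P. 2020. Neural neighborhood encoding for classification. arXiv:2008.08685.
- Sinha, K.; Tosh, C. 2026. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175.
- Stone, C. J. 1977. Consistent nonparametric regression. *Ann. Statist.* 5.

## A Analysis of FlyHash

### A.1 Preliminaries & notations

For a vector $v$ whose entries sum to zero, let $\|v\|^2=\langle v,v\rangle$ and $Z_v(\theta)=\theta^\top v/\sigma$. The tilted distribution $Q_v$ has density $e^{Z_v}/\mathbb E e^{Z_v}$ with respect to $Q$. If $s\le d/2$, then $\sigma^2\ge s/2$.

We use two Chernoff bounds for a sum $W$ of independent $[0,1]$-valued variables:
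$$\Pr(W\le\mathbb EW/2)\le e^{-\mathbb EW/8},\qquad \Pr(W\ge R)\le e^{-R}\ \text{ if }R\ge8\,\mathbb EW.\tag{2}$$

**Lemma 7.** *There is an absolute constant $C_0$ such that, if $1\le s\le d/2$, $\sum_iv[i]=0$ and $\|v\|_\infty\le\sigma$, then*
$$\left|\ln\mathbb Ee^{Z_v}-\|v\|^2/2\right|\le C_0+\|v\|^2\|v\|_\infty/\sigma.$$

*Proof.* Put $p=s/d$, $u=v/\sigma$, $h=\|u\|_\infty\le1$ and $\psi(\tau)=\ln(1-p+pe^\tau)$. We have $\psi''=\psi'(1-\psi')$ and $|\psi'''|\le\psi''$. Hence
$$e^{-|\tau|}\sigma^2/d\le\psi''(\tau)\le e^{|\tau|}\sigma^2/d.\tag{3}$$

The function $g(c)=\sum_i[\psi(u[i]+c)-p(u[i]+c)]$ is convex, and $g'(-h)\le0\le g'(h)$. It therefore has a minimizer $c\in[-h,h]$, at which $\sum_i\psi'(u[i]+c)=s$. Taylor's theorem, (3) and $\sum_i(u[i]+c)^2\ge\sum_iu[i]^2$ give
$$e^{-2h}\|v\|^2/2\le g(c)\le g(0)\le e^h\|v\|^2/2.$$
Thus $|g(c)-\|v\|^2/2|\le h\|v\|^2$.

The distribution $Q$ is that of $d$ independent Bernoulli($p$) variables conditioned to sum to $s$. Tilting these variables by $u+c\mathbf 1$ gives
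$$\mathbb Ee^{\theta^\top u}=e^{g(c)}\,\frac{\Pr(W_1=s)}{\Pr(W_0=s)}.$$
Here $W_0$ is Binomial($d,p$), and $W_1$ is a sum of independent Bernoulli variables with means $\psi'(u[i]+c)$. It remains to bound this ratio above and below by absolute constants.

Let $W$ be either sum. Its mean is $s$, and by (3) its variance $V$ lies in $[e^{-2}\sigma^2,e^2\sigma^2]$. A sum of independent Bernoulli variables with an integer mean has its mode at that mean (Darroch 1964). By Chebyshev's inequality, at most $4\sqrt V+1$ integers carry mass at least $3/4$. Together with Fourier inversion, this gives
$$\frac{3}{4(4\sqrt V+1)}\le\Pr(W=s)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\tau)}\,d\tau\le V^{-1/2}.$$
Since $\sigma^2\ge1/2$, both bounds are within absolute factors of $1/\sigma$. ∎

### A.2 Collision probabilities and exact winner-take-all

Fix $b\ge0$ and $\zeta\in(0,1/6]$. Recall that $t=\sqrt{2\ln(1/f)}$, and put
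$$\omega=\zeta t,\qquad t_\pm=t\pm3\omega,\qquad \Lambda=9(1+b)t.$$
For a large absolute constant $C_1$, assume that
$$t\ge C_1/\zeta,\qquad C_1(1+b)^6\zeta^{-4}B^2t^2\le s\le d/2.\tag{4}$$

In this subsection, a *point* is a standardized vector with $\ell_\infty$ norm at most $B$. The *weight* of a linear combination of points is the sum of its absolute coefficients. Condition (4) gives $\omega\ge4$, $\Lambda B\le\sigma$ and $C_0+\Lambda^3B/\sigma\le\omega^2/8$. By Lemma 7,
$$\left|\ln\mathbb Ee^{Z_v}-\|v\|^2/2\right|\le\omega^2/8\qquad\text{for all $v$ of weight at most }\Lambda.\tag{5}$$

**Lemma 8.** *Assume (4). Let $z,z'$ be points, $\Delta=\Delta(z,z')$ and $0<u\le2t$.*

*(i) If $v$ has weight at most $\Lambda-\omega$, then $Q_v(|Z_z-\langle v,z\rangle|\ge\omega)\le2e^{-\omega^2/4}$.*

*(ii) $Q(Z_z>u,\ Z_{z'}>u)\le\exp\big(\omega^2/8-(1+\min\{\Delta,b\})u^2/2\big)$.*

*(iii) If $\Delta\le b$, then $Q(Z_z>u,\ Z_{z'}>u)\ge\exp\big(-(1+\Delta)(u+2\omega)^2/2\big)$.*

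*(iv) With probability at least $1-2e^{-\rho}$,*
$$\{j:Z_z(\theta_j)>t_+\}\subseteq H(z)\subseteq\{j:Z_z(\theta_j)>t_-\}.\tag{6}$$

*Proof.* (i) Applying (5) to $v$ and $v\pm\omega z$ gives
$$\mathbb E_{Q_v}e^{\pm\omega(Z_z-\langle v,z\rangle)}\le e^{3\omega^2/4}.$$
The claim follows from Markov's inequality.

(ii) Note that $1+\langle z,z'\rangle=2/(1+\Delta)$. Take $v=\lambda(z+z')$ with $\lambda=(1+\min\{\Delta,b\})u/2$. Then $\|v\|^2/2\le\lambda u$, and the event implies $Z_v>2\lambda u$. By Markov's inequality and (5), its probability is at most $e^{\omega^2/8-\lambda u}$.

(iii) Take $v=\lambda(z+z')$ with $\lambda=(1+\Delta)(u+\omega)/2$. Its weight is at most $\Lambda-\omega$. Also $\langle v,z\rangle=\langle v,z'\rangle=u+\omega$ and $\|v\|^2/2=\lambda(u+\omega)$.

By (i), both $Z_z$ and $Z_{z'}$ lie in $(u,u+2\omega)$ with $Q_v$-probability at least $1/2$. On that event $Z_v<2\lambda(u+2\omega)$. By (5), its $Q$-probability is at least
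$$\tfrac12\exp\big(-\omega^2/8-\lambda(u+3\omega)\big).$$
The claim follows from $(u+\omega)(u+3\omega)=(u+2\omega)^2-\omega^2$ and $e^{3\omega^2/8}\ge2$.

(iv) Parts (ii) and (iii) with $z'=z$ give
$$Q(Z_z>t_+)\le fe^{-3t\omega}\le f/8,\qquad Q(Z_z>t_-)\ge e^{-(t-\omega)^2/2}\ge8f.$$
By (2), except with probability $2e^{-\rho}$, fewer than $\rho$ rows exceed $t_+$ and more than $\rho$ rows exceed $t_-$. These two facts imply (6) however ties are broken. ∎

## B Analysis of FlyNN learning theoretic properties

### B.1 Proof of Theorem 1

Choose $\zeta=\zeta(b,\xi)\le1/6$ so that, for all $c\in[0,b]$,
$$(1+5\zeta)^2(1+c)\le1+c+\xi/3,\qquad (1-3\zeta)^2(1+c)-\zeta^2/4\ge1+c-\xi/3.$$
Choose $C$ so that (4) holds and $f^{\xi/3}\le1/16$. Write $\Delta_i=\Delta(x,x_i)$. Number the points so that $x_1,\dots,x_r$ have label $y$ and $\Delta_i\le a$.

*The prediction of $k$NNC.* Each point of another class with $\Delta_i\le a$ contributes at least $f^a$ to (1). Since $\phi(r)\le r$, there are at most $\lfloor r/16\rfloor\le k-r$ such points. A set of $k$ nearest neighbors either contains all of $x_1,\dots,x_r$, or consists only of points with $\Delta_i\le a$. In both cases $y$ receives at least $r>k/2$ votes.

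*Collision bounds.* Lemma 8 gives
$$Q(Z_x>t_+,\ Z_{x_i}>t_+)\ge f^{1+a+\xi/3}\qquad(i\le r),\tag{7}$$
$$Q(Z_x>t_-,\ Z_{x_i}>t_-)\le f^{1+\min\{\Delta_i,b\}-\xi/3}\qquad(i\le n).\tag{8}$$
Let $\mathcal E$ be the event that (6) holds for $x$ and for all training points. It fails with probability at most $2(n+1)e^{-\rho}$. Put $\mu=\rho f^{a+\xi/3}$.

*Class $y$.* The variables
$$U_j=\frac1r\sum_{i\le r}\mathbf 1\{Z_x(\theta_j)>t_+,\ Z_{x_i}(\theta_j)>t_+\}$$
are independent and lie in $[0,1]$. By (7) and (2), $\sum_jU_j>\mu/2$ except with probability $e^{-\mu/8}$. On the nonnegative integers, $\phi$ is nondecreasing and concave with $\phi(0)=0$. Thus $\phi(c)\ge\phi(r)\min\{c,r\}/r$, and on $\mathcal E$ we obtain
$$F_y\ge\phi(r)\sum_jU_j>\phi(r)\mu/2.$$

*The other classes.* Let $N_j$ count the indices $i$ with $y_i\ne y$ and $Z_{x_i}(\theta_j)>t_-$. The variables
$$V_j=\mathbf 1\{Z_x(\theta_j)>t_-\}\,(1-\gamma^{N_j})$$
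are independent and lie in $[0,1]$. Put $R=(1-\gamma^r)\mu/2$. From $1-\gamma^{N_j}\le(1-\gamma)N_j$, (8) and (1),
$$\mathbb E\sum_jV_j\le(1-\gamma^r)\rho f^{a+2\xi/3}\le R/8.$$
So $\sum_jV_j<R$ except with probability $e^{-R}$. On $\mathcal E$, every $l\ne y$ then satisfies
$$F_l\le\frac{\sum_jV_j}{1-\gamma}<\phi(r)\mu/2.$$

Each of $\rho$, $\mu/8$ and $R$ is at least $(1-\gamma^r)\rho f^{a+\xi}$. The theorem follows from a union bound, since $2(n+1)+2\le6n$. ∎

### B.2 Proof of Corollary 2

Choose $0<\xi<\min\{1,b-a\}$ with $(1+a+\xi)/(b-a-\xi)\le\kappa+\epsilon$. For $\gamma=1-1/r$ we have $1-\gamma^r\ge1/2$ and $\phi(r)\ge r/2\ge k/4$. With $C\ge2$ from Theorem 1, set
$$D=\Big\lceil\max\big\{C,\ (4n/k)^{1/(b-a-\xi)}\big\}\Big\rceil,\qquad \rho=\big\lceil2D^{a+\xi}\ln(6n/\delta)\big\rceil,$$
and take $m=D\rho$ and $s=\lceil CB^2\ln D\rceil$. Then $f=1/D$ and $nf^b\le\phi(r)f^{a+\xi}$, which gives (1). Theorem 1 bounds the failure probability by $\delta$. ∎

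### B.3 Proof of Theorem 3

Choose $b'\in(b,1)$ and $a'\in[0,a]$, with $a'<a$ unless $a=0$, such that
$$\kappa':=\frac{1+a'}{b'-a'}>\kappa-\epsilon.$$
Put $\alpha=(1-a')/(1+a')$, $\beta=(1-b')/(1+b')>0$ and $N=\lfloor n/r\rfloor-1\ge n/k-2$.

*The instance.* Draw independent standard Gaussian vectors $x,g_0,\dots,g_N\in\mathbb R^d$, and set
$$x_0=\alpha x+\sqrt{1-\alpha^2}\,g_0,\qquad x_i=\beta x+\sqrt{1-\beta^2}\,g_i\quad(i\in[N]).$$
Class 2 consists of $r$ copies of $x_0$. Class 1 consists of $r$ copies of each of $x_1,\dots,x_N$. Let $d\to\infty$ with $N$ fixed. With probability tending to 1, the standardized instance is $(a,b)$-separated and has $B\le3\sqrt{\ln d}$. In that case $k$NNC predicts 2.

Write $H=H(x)$ and $H_i=H(x_i)$. We have $F_2=\phi(r)|H\cap H_0|$ and $F_1\ge\phi(r)|H\cap\bigcup_{i\ge1}H_i|$. It suffices to show that
$$|H\cap H_0|\le\Big|H\cap\bigcup_{i\ge1}H_i\Big|\tag{9}$$
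with probability $1-o(1)$ over the data and $\mathsf M$. Averaging over the data then yields a fixed instance.

*Reduction to independent cells.* Replacing $\theta_j$ by $\bar\theta_j=(\theta_j-(s/d)\mathbf 1)/\sigma$ changes no hash. These rows have unit Euclidean length, and $\mathbb E\bar\theta_j\bar\theta_j^\top=(I_d-\mathbf 1\mathbf 1^\top/d)/(d-1)$. Hence $\mathbb E(\bar\theta_j^\top\bar\theta_{j'})^2=1/(d-1)$ for $j\ne j'$.

As $d\to\infty$, their Gram matrix therefore tends to $I_m$ in probability, uniformly in $s$. Given $\mathsf M$, the projections of $x,g_0,\dots,g_N$ are independent centered Gaussian vectors with this covariance. Their joint law thus converges in total variation to that of independent standard Gaussian vectors.

So for $d$ large enough, we may assume that $H$ and $H_i$ index the $\rho$ largest entries of $(X_j)_j$ and $(Y_{ij})_j$, where
$$Y_{0j}=\alpha X_j+\sqrt{1-\alpha^2}\,G_{0j},\qquad Y_{ij}=\beta X_j+\sqrt{1-\beta^2}\,G_{ij}\quad(i\in[N]),$$
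and all $X_j,G_{ij}$ are independent standard normals.

*Thresholds.* Below, "whp" means with probability tending to 1 as $N\to\infty$. Put $\ell=\ln N$. It is enough to prove (9) along subsequences on which $\ln m/\ell\to\mu$ and $\ln(1/f)/\ell\to\nu$. Here $0\le\nu\le\mu<\kappa'$.

Let $\bar\Phi$ be the standard normal tail, and define $\tau_+$ by $\bar\Phi(\tau_+)=f/\ell$. If $\nu>0$, define $\tau_-$ by $\bar\Phi(\tau_-)=f\ell$. If $\nu=0$, let $\tau_-=-\ell^{1/4}$. In both cases $\tau_-<\tau_+$ and $\tau_\pm=(\sqrt\nu+o(1))\sqrt{2\ell}$.

Whp at least $\rho$ of the $X_j$ exceed $\tau_-$, and the same holds for the $Y_{0j}$. This follows from Chebyshev's inequality if $\nu>0$, and from Markov's inequality and $\rho\le m/2$ if $\nu=0$. So whp all $j\in H$ have $X_j>\tau_-$, and
$$|H\cap H_0|\le W:=|\{j:X_j>\tau_-,\ Y_{0j}>\tau_-\}|.$$
Put $\lambda=\mu-\nu(1+a')$. The Gaussian tail bound for $X_j+Y_{0j}$, or $W\le m$ when $\nu=0$, gives
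$$\mathbb EW\le N^{\lambda+o(1)}.\tag{10}$$
For $i\ge1$ and $X_j>\tau_-$, we also have
$$\Pr(Y_{ij}>\tau_+\mid X)\ge q:=\bar\Phi\Big(\frac{\tau_+-\beta\tau_-}{\sqrt{1-\beta^2}}\Big)=N^{-\nu b'+o(1)}.$$

*Case 1: $\lambda<0$.* By (10), whp $W=0$, and (9) holds.

*Case 2: $\nu b'<1$.* The sum $\sum_j\Pr(Y_{1j}>\tau_+\mid X)$ has mean $\rho/\ell$, so whp it is at most $\rho/2$. Condition on an $X$ for which this holds and $X_j>\tau_-$ throughout $H$. The $Y_{ij}$ are then independent.

Fix $j\in H$ and $i\ge1$. With probability at least $1/2$, fewer than $\rho$ of the other entries of $Y_i$ exceed $\tau_+$. Hence $j\in H_i$ with probability at least $q/2$, independently over $i$. So $H\subseteq\bigcup_{i\ge1}H_i$ except with probability $me^{-Nq/2}\to0$, and (9) holds.

*Case 3: $\lambda\ge0$ and $\nu b'\ge1$.* Here $\nu\le\mu/(1+a')<1/(b'-a')$, which forces $a'>0$. Thus $\rho=N^{\mu-\nu+o(1)}$ with $\mu-\nu\ge\nu a'>0$. By (2) and a union bound, whp each of $X,Y_1,\dots,Y_N$ has fewer than $\rho$ entries above $\tau_+$. The right side of (9) is then at least
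$$W':=|\{j:X_j>\tau_+,\ \max_{i\ge1}Y_{ij}>\tau_+\}|.$$
This variable is binomial, with mean at least
$$(\rho/\ell)(1-e^{-Nq})=N^{\lambda+1-\nu(b'-a')+o(1)}.$$
Since $\lambda\ge0$ and $\nu(b'-a')<1$, the bounds (2) and (10) give $W'>W$ whp. ∎

### B.4 Proof of Theorem 4

Here $k=2r-1$ with $r\ge2$. On each of the following training sets, $k$NNC predicts 2.

| Set | Class 2 | Class 1 |
|---|---|---|
| $S_1$ | $r$ copies of $z_1$ | $r$ copies of $z_2$ |
| $S_2$ | $r$ copies of $z_3$ | $r-1$ copies of $z_1$ |
| $S_3$ | $r$ copies of $z_2$ | $r-1$ copies of $z_1$ and $r$ copies of $z_3$ |

Fix a realization of $H$, and put $o_i=|H(x)\cap H(z_i)|$. Suppose that FlyNN predicts 2 on both $S_1$ and $S_2$. Then $o_1>o_2$ and $\phi(r)o_3>\phi(r-1)o_1$. On $S_3$, the identity $\phi(c+c')=\phi(c)+\gamma^c\phi(c')$ gives
$$\begin{aligned}F_1&\ge\phi(r-1)o_1+\gamma^{r-1}\phi(r)o_3\\&\ge(1+\gamma^{r-1})\phi(r-1)o_1=\phi(2r-2)o_1\\&\ge\phi(r)o_1>\phi(r)o_2=F_2.\end{aligned}$$
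Every realization therefore fails on at least one set, so the three failure probabilities sum to at least 1. ∎

### B.5 Proof of Theorem 5

Put $d'=d+2$. Standardizing $(z,1,0)$ is a homeomorphism onto its image, because the last two entries determine the shift and the scale. We may therefore assume that $X$ is a standardized vector in $\mathbb R^{d'}$. Let $\mu$ be its law. Implied constants below depend only on $d$.

Define $\tau$ by $\bar\Phi(\tau)=f$. Let $K(z,z')$ be the probability that two jointly Gaussian standard normals with correlation $\langle z,z'\rangle$ both exceed $\tau$.

*Overlaps approximate $K$.* Drawing $s$ of the $d's^3$ coordinates with replacement produces a repeat with probability at most $1/s$. Up to total variation $1/s$, a row thus acts as $z\mapsto\sum_{p\le s}z[I_p]$, with independent uniform $I_p\in[d']$.

The vectors $V_p=\sqrt{d'}(e_{I_p}-\mathbf 1/d')$ are bounded and centered, and have identity covariance on $\mathbf 1^\perp$. For such vectors, the law of $s^{-1/2}\sum_pV_p$ differs from the standard Gaussian law by $O(s^{-1/2})$, uniformly over convex sets (Bentkus 2003). Note also that $z[I_p]=V_p^\top z/\sqrt{d'}$.

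Let $T(z)$ be the set of cells whose response to $z$ exceeds $\tau\sqrt s$. The preceding bound and the binomial variance give, uniformly in $z,z'$,
$$\mathbb E\Big|\frac{|T(z)|}m-f\Big|=O(\epsilon_n),\qquad \mathbb E\Big|\frac{|T(z)\cap T(z')|}m-K(z,z')\Big|=O(\epsilon_n).$$
One of $T(z)$ and $H(z)$ contains the other, so their symmetric difference has size $\big||T(z)|-\rho\big|$. The second estimate therefore holds with $H$ in place of $T$.

Fix a test point $x$. For $c\le n$ we have $|\phi(c)-c|\le n(1-\gamma)c$. Also
$$\sum_{j\in H(x)}c_l[j]=\sum_{i:\,y_i=l}|H(x)\cap H(x_i)|.$$
The average of the independent variables $K(x,x_i)\mathbf 1\{y_i=l\}$ has standard deviation at most $n^{-1/2}$. Combining these facts,
$$\mathbb E\Big|\frac{F_l}{mn}-\int K(x,z)\pi_l(z)\,d\mu(z)\Big|=O(\epsilon_n).\tag{11}$$

*The kernel localizes.* The sets $\{z:\Delta(x,z)\le\delta\}$ are closed Euclidean balls on the sphere of standardized vectors. By the Lebesgue–Besicovitch differentiation theorem, for $\mu$-almost every $x$ these balls have positive mass, and the average of each $\pi_l$ over them tends to $\pi_l(x)$ as $\delta\to0$. Fix such an $x$ and any $\epsilon>0$. Choose $\delta\in(0,1)$ so that these averages are within $\epsilon$ of their limits for all radii in $(0,\delta]$.

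By Slepian's inequality, $K$ is nonincreasing in $\Delta$, and it is continuous. At a fixed finite $\Delta$, the bivariate Gaussian tail estimate shows that its value is $K_\Delta=f^{1+\Delta+o(1)}$. Consequently
$$A_n:=\int K(x,z)\,d\mu(z)\ge f^{1+\delta/2+o(1)},$$
so $K_\delta=o(A_n)$ and $\epsilon_n=o(A_n)$.

The function $(K(x,\cdot)-K_\delta)_+$ is a nonnegative mixture of indicators of balls with radii in $(0,\delta]$. Hence
$$\Big|\int K(x,z)\pi_l(z)\,d\mu(z)-\pi_l(x)A_n\Big|\le\epsilon A_n+K_\delta.$$
Since $\epsilon$ was arbitrary, (11) shows that $F_l/(mnA_n)\to\pi_l(x)$ in probability for every $l$. The prediction at $x$ thus maximizes $\pi_l(x)$ with probability tending to 1. Dominated convergence over $x$ completes the proof. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Theorem 6

Use Appendix A.2 with $b=0$ and $\zeta=\epsilon/8$. Since $t^2=2\ln D$, condition (4) holds when $C$ is large enough. Write $\alpha_p=\langle x,x_p\rangle$.

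*The sampled cells.* Fix $i\in[I]$. We have $1/4\le u_i\le1$, so $\lambda=t/u_i$ lies in $[t,4t]$. Let $v=\lambda x$. Call a row *bad at level $i$* if $|Z_{x_p}-\lambda\alpha_p|\ge\omega$ for some $p\in[n]$. By Lemma 8(i),
$$Q_v(\text{bad})\le2ne^{-\omega^2/4}=2nD^{-\epsilon^2/128}.$$

The algorithm draws $J_i$ in proportion to $W_j=e^{Z_v(\theta_j)}/\mathbb Ee^{Z_v}$. These variables are independent with mean 1. Applying (5) to $v$ and $2v$ gives
$$\mathbb EW_j^2\le e^{\lambda^2+3\omega^2/8}\le e^{17t^2}=D^{34}.$$
By Chebyshev's inequality, $\sum_jW_j\ge m/2$ except with probability $4/D$. Therefore
$$\Pr(\theta_{J_i}\text{ is bad})\le\frac4D+\frac2m\,\mathbb E\sum_jW_j\mathbf 1\{\theta_j\text{ is bad}\}\le\frac4D+4nD^{-\epsilon^2/128}.$$

Consider the event that no sampled row is bad at its level and that (6) holds for every training point. Since $I\le1/\epsilon$, this event fails with probability at most
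$$\epsilon^{-1}\big(4/D+4nD^{-\epsilon^2/128}\big)+2ne^{-\rho},$$
which is at most $\delta$ for large $C$. The event does not depend on $k$, and we assume it from now on.

*The cells give nested neighborhoods.* Let $A_i=\{p:J_i\in H(x_p)\}$ for $i\in[I]$, and let $A_0=\emptyset$. Then $\chi_i$ is the label histogram of $A_i$. Recall that $\epsilon t/2=4\omega$. For $i\in[I]$:

- If $\alpha_p\ge u_i+\epsilon/2$, then $Z_{x_p}(\theta_{J_i})>t+4\omega-\omega=t_+$.
- If $\alpha_p\le u_i-\epsilon/2$, then $Z_{x_p}(\theta_{J_i})<t-4\omega+\omega=t_-$.

By (6),
$$\{p:\alpha_p\ge u_i+\epsilon/2\}\subseteq A_i\subseteq\{p:\alpha_p>u_i-\epsilon/2\}.\tag{12}$$
This also holds for $i=0$, because $u_0=1+\epsilon$. Consecutive levels differ by $\epsilon$, and $u_I\le1/2-\epsilon$. Hence $A_0\subseteq A_1\subseteq\dots\subseteq A_I=[n]$.

Step 3 therefore succeeds for every $k\in[n]$, and $\chi$ is the histogram of a set $T$ of size $k$ with $A_{i-1}\subseteq T\subseteq A_i$. By (12), every $p\in T$ has $\alpha_p>u_i-\epsilon/2$, and every $p'\notin T$ has $\alpha_{p'}<u_i+3\epsilon/2$. This is the stated inequality.

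Finally, suppose that the $k$-th and $(k+1)$-th largest correlations differ by at least $2\epsilon$. Any set of size $k$ other than the $k$ nearest neighbors violates that inequality, so $\chi$ is the exact $k$NNC vote. ∎
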